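# Weighted Orderings Without Small Cuts: A Sharp Threshold for Approximate Inference in Balanced Models of Weak Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted ordering model defines a distribution over linear orders through weighted statements of the form "$a$ precedes $b$". Variable elimination answers queries in time exponential in the model's linear cut size. We ask how strong the preferences can be if approximate inference is to remain tractable with no bound on that size. We answer this for balanced models whose statements are individually weak. The *strength* of a model is the largest total log-weight for, or against, a single element, and the model is *balanced* if the two totals agree at every element. The threshold is $\pi$. For every $\theta<\pi$ there is an $\eta>0$ such that, on balanced models with strength at most $\theta$ and log-weights at most $\eta$, the partition function and conditional conjunctive queries of bounded size have a fully polynomial randomized approximation scheme. The scheme can be made deterministic for bounded degree. For every $\theta>\pi$ and every $\eta>0$, both approximation problems are NP-hard on this class, even for bounded degree.

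## Introduction

Lukasiewicz et al. (2016) study Markov models whose worlds are the linear orders of $n$ elements and whose formulas are weighted preference statements. They observe that transitivity destroys the local independence on which standard inference relies, and they develop a variable elimination algorithm that takes time $n^{c+O(1)}$, where $c$ is the linear cut size. This covers chains and other narrow models, with any weights. It does not help with a round-robin tournament, where $c=n-1$, however mild the weights are.

We ask the complementary question: *if the structure is arbitrary, how much preference can an element carry before inference becomes hard?* We study it for balanced models, where the evidence for each element equals the evidence against it. These are the counterpart of spin systems with no external field. Every element has a uniformly distributed rank, and all the information lies in the correlations between ranks.

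**Example 1.** In a league, the better of two players wins with probability $w/(1+w)$, and no pair meets twice. Under a uniform prior, the posterior over rankings is the model with a statement $\langle a\succ b,w\rangle$ for each win of $a$ over $b$. If each player has as many wins as losses, at most $d$ of each, then the model is balanced and has strength at most $d\ln w$. Counting wins tells us nothing here, yet we may still want the probability that $a$ is better than $b$. ■

When each statement is sufficiently weak, approximate inference in balanced models is tractable for strength below $\pi$ (Theorem 8) and NP-hard above $\pi$ (Theorem 13). Put differently, the product of the weights in favor of an element may approach $e^\pi\approx23.14$. The standard Dobrushin estimate, which needs neither balance nor weakness, stops at strength 2.

The proof views a balanced model as a spin system on a circle and expands its partition function in integer flows. The main step shows that this expansion converges all the way to the threshold. It generates the flows with Pólya urns.

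## Preliminaries

### Weighted Preference Statements

Let $\mathscr U$ be a universe of $n$ elements. A *world* is a linear order of $\mathscr U$, and it satisfies the *atom* $a\succ b$ if $a$ comes before $b$. A *model* $M$ is a set of statements $\langle a\succ b,w\rangle$, here with positive rational weights $w$. The weight of a world is the product of the weights of the statements that it satisfies. The *partition function* $Z(M)$ is the total weight of all worlds, and $P_M$ is the normalized distribution.

Replacing $\langle a\succ b,w\rangle$ by $\langle b\succ a,1/w\rangle$ changes all world weights by the same factor. We therefore assume that each pair has at most one statement, with $w>1$. The *matrix* $J$ of $M$ has $J_{ab}=\ln w=-J_{ba}$ for each statement, and zeros elsewhere. We use the following terms.

- The *strength* of $M$ is the largest sum of the positive entries in a row or a column of $J$.
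- $M$ is *balanced* if every row of $J$ sums to zero.
- $M$ is *$\eta$-weak* if all $|J_{ab}|\le\eta$.
- The *degree* of $M$ is the largest number of statements that involve one element.

In a balanced model, moving the last element of a world to the front preserves its weight. This is why all ranks are uniform.

### Balanced Models on a Circle

Let $s$ be the odd function of period 1 with $s(t)=\frac12-t$ for $0<t<1$. Its Fourier coefficients are $\hat s(0)=0$ and $\hat s(k)=1/(2\pi ik)$ for $k\ne0$. For any complex skew-symmetric matrix $J$, define

$$Y(J)=\int_{[0,1]^{\mathscr U}}\exp\Big(\sum_{\{a,b\}}J_{ab}\,s(x_b-x_a)\Big)\,dx .$$

**Proposition 2.** *Let $M$ be balanced, with matrix $J$. Then*

$$Z(M)=n!\;Y(J)\prod_{\langle f,w\rangle\in M}\sqrt w .$$

*Moreover, given $q$ atoms, let $S$ be the number of them that a random world satisfies. There is an integer skew-symmetric matrix $J'$ on $\mathscr U$ and one new element, with absolute row sums at most $2q$, such that for all $\tau$,*

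$$\mathbb E_M\,e^{\tau S}=e^{\tau q/2}\,Y(J+\tau J')/Y(J).$$

*Proof.* Sorting the coordinates of a uniform point $x$ gives a uniform world. For distinct $x_a,x_b\in(0,1)$,

$$\mathbf 1[x_a<x_b]=\tfrac12+s(x_b-x_a)+x_b-x_a. \tag{1}$$

Multiply by $J_{ab}$ and sum over the statements. The linear terms cancel by balance, which gives the first claim.

Call the new element $o$. For each atom $a\succ b$, add 1 to $J'_{ab}$, $J'_{bo}$ and $J'_{oa}$, and subtract 1 from the transposed entries. The integrand of $Y$ is invariant under rotation, so we may fix $x_o=0$. By (1), each atom then contributes $\tau(\mathbf 1[x_a<x_b]-\frac12)$ to the exponent. □

## Counting Flows

This section proves the estimate behind the algorithm. Throughout, $0<\rho<1$, and $h$ is a symmetric nonnegative matrix with zero diagonal, entries at most $\eta$ and row sums at most $\rho$. For a set $T$ of pairs, let $h(T)=\prod_{p\in T}h_p$.

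A *labeling* is a skew-symmetric integer matrix $\phi$. Its nonzero entries form a graph with edge set $E(\phi)$ and with no isolated vertices; its vertex set is $V(\phi)$. Its *divergence* is its vector of row sums, and a *flow* is a labeling with zero divergence. We regard $\phi_{ab}>0$ as $\phi_{ab}$ *arrows* from $a$ to $b$. The weight of a labeling is

$$W(\phi)=\prod_{p\in E(\phi)}\frac{h_p}{|\phi_p|}.$$

**Example 3.** The flows supported on a single cycle through a vertex $u$ have total weight at most

$$\sum_{m\ge3}\ \sum_{k\ge1}\rho^{m-1}\eta\,k^{-m}\le\frac{2\eta}{1-\rho}.$$

General flows also split and merge. We must show that this does not make the sum diverge before $\rho=1$. ■

The *level* of an edge is $\ell(p)=\lfloor\ln|\phi_p|\rfloor$. For a connected labeling, a *maximum tree* is a spanning tree $T$ of $E(\phi)$ that maximizes $\sum_{t\in T}|\phi_t|$. Let

$$\mathrm{size}(\phi)=|E(\phi)|+\sum_{t\in T}\ell(t),$$

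which is the same for all maximum trees. We begin with two bounds that lose a constant factor per vertex.

**Proposition 4.** *Suppose $\eta\le(1-\rho)/2$.*

*(i) The sum of $h(T)$ over the trees with $m$ vertices that contain a given vertex is at most $4^{m-1}$.*

*(ii) There are $\kappa>0$ and $C\ge1$, depending only on $\rho$, such that for every tree $T$ with $m$ vertices and every prescribed divergence,*

$$\sum_\phi W(\phi)\,e^{\kappa\,\mathrm{size}(\phi)}\le C^m\,h(T).$$

*The sum is over the labelings with that divergence that have $T$ as a maximum tree.*

*Proof.* (i) There are at most $4^{m-1}$ rooted plane trees with $m$ nodes. For each, the sum over the images of its non-root nodes is at most 1.

(ii) Choose $\kappa$ so that $\sigma=e^\kappa(1+\rho)/2$ satisfies $\sigma+\kappa<1$. Put $h'=e^\kappa h$, which absorbs the factor $e^{\kappa|E(\phi)|}$. For any nonempty vertex set $S$, bound one row within $S$ by $(|S|-1)e^\kappa\eta$ and every other row by $e^\kappa\rho$. This gives

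$$\sum_{p\subseteq S}2h'_p\le\sigma(|S|-1). \tag{2}$$

Fix the levels of the edges of $T$. The values off $T$ and the divergence determine $\phi$. An edge $t\in T$ contributes at most $h'_te^{-\ell(t)}$. For any other pair $p\subseteq V(T)$, let $j(p)$ be the least level on the path in $T$ between its ends. Maximality gives $|\phi_p|<e^{j(p)+1}$, so summing over $\phi_p$ contributes at most $1+2h'_p(j(p)+2)$.

Apply (2) to the components of $\{t\in T:\ell(t)\ge i\}$, and sum over $i\ge1$. We obtain $\sum_p2h'_pj(p)\le\sigma\sum_t\ell(t)$. Also, $\sum_p4h'_p\le2m$. The total for the fixed levels is therefore at most

$$e^{2m}\prod_{t\in T}h'_t\,e^{-(1-\sigma-\kappa)\ell(t)}.$$

Summing these geometric series over the levels proves the claim. □

The next result removes the loss. It uses the crude bounds only for atypical flows, or on a small fraction of the vertices.

**Proposition 5.** *For all $\rho\in(0,1)$ and $\varepsilon>0$ there is an $\eta>0$ such that, for every $h$ as above and every vertex $u$, the connected flows with $u\in V(\phi)$ have total weight at most $\varepsilon$.*

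*Proof.* We choose constants $A,\delta,j_0,L,\gamma,\eta$ in this order. Each depends only on $\rho$, $\varepsilon$ and the earlier ones, and $\eta\le(1-\rho)/2$. Fix a maximum tree $T$ for each flow, and write $m=|V(\phi)|$.

*Step 1: Large flows.* By Proposition 4, the flows with $\mathrm{size}(\phi)>Am$ weigh at most $\sum_{m\ge1}(4Ce^{-\kappa A})^m$. Choose $A\ge1$ so that this is at most $\varepsilon/3$. From now on, $\mathrm{size}(\phi)\le Am$.

*Step 2: Traces.* Choose $\delta\in(0,1/9]$ so small that

$$\rho_1:=\rho\,(8C/\rho)^{4\delta}\,(e^2A/\delta^2)^{9\delta}<1,$$

and choose $j_0$ with $\delta\sum_{j=1}^{j_0}1/j>A$. Since

$$\sum_{j\ge1}|\{t\in T:\ell(t)\ge j\}|\le Am,$$

there is a $j\in\{1,\dots,j_0\}$ such that at most $\delta m/j$ edges of $T$ have level at least $j$. Fix such a $j$ for each flow.

Call an edge *heavy* if its level is at least $j$, and *light* otherwise. Let $F$ be the forest of heavy edges of $T$, and let $B$ be the set of their ends. Then $|B|\le2\delta m/j$. By maximality of $T$, every heavy edge has both ends in one tree of $F$.

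The *trace* of $\phi$ consists of $j$, $F$ and the values on the light edges. Its weight is $h(F)$ times the weight of the light part. The trace determines the divergence of the heavy part. Applying Proposition 4(ii) to each tree of $F$ shows that the flows with a given trace weigh at most $C^{|B|}$ times that trace.

Let $G$ be the connected graph formed by $F$ and the light edges. It contains a cycle. Indeed, $|B|<m$, so there is a light edge. This edge lies on a cycle of the flow, whose heavy edges can be replaced by paths in $F$.

Choose an integer $L\ge e^{j_0}Aj_0/\delta$. Then choose $0<\gamma\le\delta/(Lj_0)$ so small that

$$j_0\sum_{m>1/\gamma}\rho_1^m\le\varepsilon/3. \tag{3}$$

*Step 3: Traces with many cycles.* Suppose that $G$ has at least $\gamma m$ vertex-disjoint cycles. For fixed $j$, summing over the role and the value of an edge $p$ of $G$ gives at most $\Lambda h_p$, where $\Lambda=2j_0+3$.

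Take a spanning tree of $G$ that contains all but one edge of each of these cycles. Given the tree, there are at most $2^m$ choices for the resulting paths, and the paths determine their closing edges. Each closing edge contributes at most $\Lambda\eta$. All remaining edges contribute at most $\prod_p(1+\Lambda h_p)\le e^{\Lambda m}$. By Proposition 4(i), if $\Lambda\eta\le1$, these flows weigh at most

$$j_0\sum_{m\ge1}\big(8C\Lambda e^{\Lambda}(\Lambda\eta)^{\gamma}\big)^m.$$

Choose $\eta$ so that this is at most $\varepsilon/3$.

*Step 4: Urns.* Each remaining trace has at least one cycle and fewer than $\gamma m$ disjoint ones, so $m>1/\gamma$. Fix $m$ and $j$. For each trace, fix a flow $\phi$ with that trace and a maximal family of disjoint cycles of $G$ of length at most $L$. Let $R$ consist of $B$, $u$ and the vertices of this family. We regard the vertices of $R\setminus B$ as one-vertex trees of $F$.

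Let $d_a$ be the number of light arrows leaving $a$, and let $N=\sum_ad_a\le e^jAm$. Our choices give

$$|R|\le4\delta m/j,\qquad N/L\le\delta m/j. \tag{4}$$

Give each $a\in\mathscr U$ an independent Pólya urn. It starts with mass $z_b=h_{ab}/\rho$ of each color $b$, and a dummy color brings the total mass to 1. Each draw picks a color in proportion to its mass and adds mass 1 to it. The probability that the first $\sum_bk_b$ draws contain each $b$ exactly $k_b$ times is

$$\prod_{b:\,k_b>0}\frac{z_b(z_b+1)\cdots(z_b+k_b-1)}{k_b!}\ \ge\prod_{b:\,k_b>0}\frac{h_{ab}}{\rho\,k_b}.$$

Say that the urns *match* a trace if, for each of its vertices $a$, the first $d_a$ draws are the heads of the light arrows leaving $a$, with multiplicity. Every vertex outside $B$ has an outgoing light edge. The weight of the trace is therefore at most

$$\rho^{m-|B|}\,h(F)\,\Pr[\text{match}]. \tag{5}$$

It remains to bound the sum of $h(F)$ over the traces matched by a fixed outcome of the urns.

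```
Procedure Replay
Keep a list of the reached vertices, in order of arrival. First reach u.
A vertex fires by turning its next draw b into an arrow to b; this reaches b.
A vertex a is released by making it fire until it has fired d_a arrows.
Repeatedly use the first rule that applies, with ties broken in a fixed order:
1. If a reached vertex of R is unreleased, reach and release its tree of F.
2. If an unreleased vertex has received more arrows than it has fired, it fires.
3. Release the first listed vertex a that has fired fewer than d_a arrows
   (a restart). If there is none, stop.
```

Figure 1: Recovering a matched trace from the urns.

*Step 5: Replay.* Run the procedure of Figure 1 on a matched trace. Rule 2 is used only at vertices outside $B$, which have $d_a$ incoming arrows in $\phi$. So no vertex fires more than $d_a$ times, and all fired arrows belong to $\phi$.

Consider a moment at which Rule 3 is reached. Let $\psi$ consist of the fired arrows and the heavy arrows within the reached trees. Its divergence is zero at the unreleased vertices. At a released vertex, $\psi$ contains all the outgoing arrows of $\phi$, so its divergence there is nonnegative. Divergences sum to zero. Hence $\psi$ is a flow, and it contains all arrows of $\phi$ at the released vertices.

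If $\psi\ne\phi$, then, by connectivity, the flow $\phi-\psi$ touches a reached vertex. That vertex is unreleased and has an unfired light arrow. Thus the procedure stops only when $\psi=\phi$.

Each restart, together with the steps before the next use of Rule 3, adds a nonzero flow to $\psi$. Pick a directed cycle in each added flow. These cycles use disjoint sets of arrows. A vertex of $R$ lies on at most one of them, because it is released in the phase in which it is reached. A cycle that avoids $R$ is light and has length greater than $L$. So there are at most $|R|+N/L$ restarts.

*Step 6: Counting runs.* The *record* of a run marks the list positions that hold vertices of $R$ and those that hold restarted vertices. It also gives $d_a$ for each marked position. By (4), at most $K=9\delta m/j$ positions are marked. Restarts occur in increasing list order. Consequently, the urns, the record and the trees supplied in Rule 1 determine the run, and hence the trace.

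We can choose the marked positions in at most $(em/K)^K$ ways, their types in at most $2^K$ ways, and their numbers in at most $(e(e^jAm+m)/K)^K$ ways. Using $2\ln j\le j$, the number of records is at most

$$(e^jj^2A/\delta^2)^K\le(e^2A/\delta^2)^{9\delta m}.$$

Fix a record. Each use of Rule 1 supplies a tree $T'$ through a known vertex, and $\sum_{T'}8^{-|V(T')|}h(T')\le1$ by Proposition 4(i). The supplied trees have $|R|\le4\delta m$ vertices in all. So $h(F)$ sums to at most $8^{4\delta m}$ over the runs with this record.

Combining this with (5) and the factor $C^{|B|}$ from Step 2, the remaining flows with given $m$ and $j$ weigh at most $\rho_1^m$. By (3), their total is at most $\varepsilon/3$. □

## An Algorithm for Strength Below π

Let $\mathcal D(\beta,\eta)$ be the set of complex skew-symmetric matrices, of any dimension, with $|J_{ab}|\le\eta$ and $\sum_b|J_{ab}|\le\beta$ for all $a$. The matrix of a balanced $\eta$-weak model of strength $\theta$ lies in $\mathcal D(2\theta,\eta)$.

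**Proposition 6.** *For every $\beta\in(0,2\pi)$ there is an $\eta>0$ such that $Y$ has no zeros on $\mathcal D(\beta,\eta)$. In dimension $n$, the analytic branch of $\ln Y$ with $\ln Y(0)=0$ satisfies $|\ln Y|\le5n$ there.*

*Proof.* Choose $\zeta,\eta_0\in(0,1]$ with $\rho:=e^\zeta\beta/(2\pi-\eta_0)<1$. Let $\eta\le\eta_0$ be given by Proposition 5 for $\varepsilon=1-e^{-\zeta}$. For $J\in\mathcal D(\beta,\eta)$, the matrix $h_p=e^\zeta|J_p|/(2\pi-\eta_0)$ satisfies the hypotheses of that proposition.

Put $c(z)=2\sinh(z/2)/z$. Direct integration shows that the $k$-th Fourier coefficient of $e^{zs(t)}/c(z)$ is 1 for $k=0$, and is $z/(z+2\pi ik)$ otherwise. Expanding each factor in $Y$ and integrating leaves exactly the flows:

$$Y(J)=\prod_pc(J_p)\sum_{\text{flows }\phi}v(\phi),\qquad v(\phi)=\prod_{\{a,b\}\in E(\phi)}\frac{J_{ab}}{J_{ab}+2\pi i\phi_{ab}}.$$

A flow has at least as many edges as vertices, so $|v(\phi)|\,e^{\zeta|V(\phi)|}\le W(\phi)$. By Proposition 5, the sum converges absolutely. The expansion is then justified by using the Fejér means of the factors and dominated convergence.

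Let $Q(U)$ be the sum of $v(\phi)$ over the flows with $V(\phi)\subseteq U$. We show by induction on $|U|$ that, for $u\in U$,

$$|Q(U)/Q(U-u)-1|\le1-e^{-\zeta}. \tag{6}$$

Splitting off the component that contains $u$ gives

$$Q(U)=Q(U-u)+\sum_\phi v(\phi)\,Q(U\setminus V(\phi)),$$

where $\phi$ ranges over the connected flows in $U$ through $u$. By induction, $Q(U-u)\ne0$ and $|Q(U\setminus V(\phi))|\le e^{\zeta|V(\phi)|}|Q(U-u)|$. Proposition 5 now gives (6).

Thus $Q(\mathscr U)$ is a product of $n$ ratios, each with an analytic logarithm of modulus at most $\zeta$. Finally, $|\ln c(z)|\le|z|$ for $|z|\le1$, so $|\ln Y|\le\zeta n+\beta n/2\le5n$. □

We turn this into an algorithm by truncating a Taylor series (Barvinok 2016) and sampling its terms. Time bounds below omit a polynomial factor for reading and rounding the input.

**Proposition 7.** *For every $\beta\in(0,2\pi)$ there is an $\eta>0$ such that, for real $J\in\mathcal D(\beta,\eta)$, one can compute $\ln Y(J)$ to within $\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n/\varepsilon$. If each row has at most $\Delta\ge2$ nonzero entries, this can be done deterministically in time $(n/\varepsilon)^{O(\log\Delta)}$.*

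*Proof.* Choose $\delta\in(0,1)$ with $\beta'=(1+\delta)\beta+\delta<2\pi$. Let $\eta'\le\delta$ be given by Proposition 6 for $\beta'$, and put $\eta=\eta'/4$. Round the entries of $J$ toward zero, to $O(\log(n/\varepsilon))$ bits. Since $|s|\le\frac12$, this changes $\ln Y$ by at most $\varepsilon/3$.

The function $g(t)=\ln Y(tJ)$ is analytic and bounded by $5n$ for $|t|\le1+\delta$. Its Taylor polynomial of some degree $k=O(\log(n/\varepsilon))$ therefore gives $g(1)$ to within $\varepsilon/3$.

*A sum over trees.* For a set $E$ of pairs, define $g_E$ like $g$, with the entries outside $E$ set to zero. It is additive over the components of $E$. Hence its Möbius transform in $E$ vanishes unless $E$ is nonempty and connected.

Order the pairs. For a tree $T$, let $X(T)$ be the set of other pairs in $V(T)$ that come after every edge on their path in $T$. The connected sets with minimum spanning tree $T$ are exactly those between $T$ and $T\cup X(T)$. Grouping the Möbius transform accordingly gives

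$$g=\sum_TG_T,\qquad G_T=\sum_{E\subseteq T}(-1)^{|T\setminus E|}\,g_{E\cup X(T)},$$

where $T$ ranges over the trees with $|T|\ge1$ edges. As a function of the matrix, $G_T$ vanishes whenever an entry on $T$ does. So $G_T=O(t^{|T|})$, and only trees with at most $k$ edges matter.

*Computing one term.* For a matrix on a set $S$, let $I_\emptyset=1$ and, for nonempty $U\subseteq S$, let

$$I_U(x)=\sum_{a\in U}\int_0^xI_{U-a}(y)\exp\Big(t\,y\sum_{b\in S}J_{ab}+\frac t2\sum_{b\in U}J_{ba}\Big)\,dy.$$

Here $a$ is the last element of $U$, and (1) gives $Y(tJ)=I_S(1)$. Modulo $t^{k+1}$, each $I_U$ is a rational polynomial of degree at most $|S|+k$ in $x$. So the truncation of $G_T$ can be computed exactly in time $2^{O(k)}$. At most $n(4\Delta)^{k+1}$ trees contribute, which gives the deterministic bound.

*Sampling terms.* Let $|t|\le1$. For each edge $ab$ of $T$, allow the entry $tJ_{ab}$ to vary over the disc of radius

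$$|J_{ab}|+\frac{\eta'}{2\max(\deg_Ta,\deg_Tb)}$$

about zero. The matrix stays in $\mathcal D(\beta',\eta')$, where $|G_T|\le5(|T|+1)2^{|T|}$. Apply the Schwarz lemma in each of these entries, and use $d^d\le(2e)^d(d-1)!$ for the degrees. We obtain

$$|G_T(t)|\le2^{O(|T|)}\prod_{a\in V(T)}c_a!\prod_{p\in T}|J_p|, \tag{7}$$

where $c_a$ is the number of children of $a$ when $T$ is rooted at its least vertex. By Cauchy's estimate, the truncation of $G_T$, evaluated at 1, is at most $k+1$ times this bound in absolute value.

Draw one of the $K<4^{k+1}$ rooted plane trees with 1 to $k$ edges uniformly. Place its root at a uniform element. Place each child of a node located at $a$ at the element $b$ with probability $|J_{ab}|/8$, and fail with the remaining probability. Also fail unless the locations are distinct and the root's is the least. A given tree $T$ is obtained with probability

$$P_T=\frac1{nK}\prod_ac_a!\prod_{p\in T}\frac{|J_p|}8.$$

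Output the truncated value of $G_T$ divided by $P_T$, or 0 on failure. This is an unbiased estimator of the truncated $g(1)$. By (7), its absolute value is at most $n\,2^{O(k)}$, which is polynomial in $n/\varepsilon$. Averaging polynomially many samples completes the proof. □

**Theorem 8.** *For every $\theta<\pi$ there is an $\eta>0$ such that the following holds for every fixed $q$. Given a balanced $\eta$-weak model $M$ of strength at most $\theta$, and conjunctions $\alpha,\alpha'$ of at most $q$ atoms in all, with $\alpha'$ satisfiable, one can approximate $Z(M)$ and $P_M(\alpha\mid\alpha')$ within a factor $1\pm\varepsilon$:*

*(i) with probability at least $3/4$, in time polynomial in $n/\varepsilon$;*

*(ii) deterministically, in time $(n/\varepsilon)^{O(\log\Delta)}$, if $M$ has degree at most $\Delta\ge2$.*

*Proof.* Fix $\beta\in(2\theta,2\pi)$, and let $\eta$ be half of the value given by Proposition 7. The claim for $Z(M)$ follows from Proposition 2.

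For a conjunction of $q'\le q$ atoms, define $S$ and $J'$ as in Proposition 2. For $\tau$ in a fixed interval around zero, $J+\tau J'\in\mathcal D(\beta,2\eta)$. We can thus approximate $\mathbb E_Me^{\tau S}$ at $q'+1$ fixed distinct values of $\tau$, amplifying the success probability by taking medians. Solving a fixed Vandermonde system gives $P_M(S=q')$ to any inverse-polynomial additive error.

Permuting the at most $2q$ elements of the conjunction among their ranks changes the log-weight of a world by at most $4q\theta$. Hence a satisfiable conjunction has probability at least $e^{-4q\theta}/(2q)!$, and additive error becomes relative error. An unsatisfiable conjunction is recognized by a directed cycle. Apply this to $\alpha\wedge\alpha'$ and to $\alpha'$. □

## Hardness for Strength Above π

The hard instances consist of groups of interchangeable elements. For probability densities $f,f'$ on the circle $\mathbb R/\mathbb Z$, define

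$$H(f)=\int f\ln f,\qquad\omega(f,f')=\int f'\,(s*f)=-\omega(f',f).$$

We use the Gibbs variational principle: for bounded $\varphi$, the maximum of $\int f\varphi-H(f)$ is $\ln\int e^\varphi$, and it is attained only at $f\propto e^\varphi$.

**Proposition 9.** *Fix $\theta$. Partition the universe into groups $g$ of sizes $n_g$, and take an oriented graph on the groups. Let $M$ contain $\langle a\succ b,e^\lambda\rangle$ for all $a\in g$ and $b\in g'$ with $g\to g'$. If $M$ has strength at most $\theta$, then $\ln Y(J)=\Phi+o(n)$, uniformly as $\min_gn_g\to\infty$, where*

$$\Phi=\sup_{(f_g)}\Big[\lambda\sum_{g\to g'}n_gn_{g'}\,\omega(f_g,f_{g'})-\sum_gn_gH(f_g)\Big].$$

*Proof.* Jensen's inequality, with independent positions of densities $f_g$, gives $\ln Y\ge\Phi$.

For the converse, cut $[0,1]$ into $K$ equal bins. Given $x$, let $f_g$ be the histogram density of group $g$, and let $p_g$ be its largest bin mass. Comparing that bin with its complement gives $p_g\ln K\le H(f_g)+\ln2$.

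The function $s(y-x)$ varies by at most $2/K$ on a product of two different bins, and by at most 1 otherwise. So the exponent in $Y$ exceeds the first sum in $\Phi$, which we call $\mathcal E$, by at most $\theta\sum_gn_g(2/K+p_g)$.

There are at most $\prod_g(n_g+1)^K$ families of histograms, and each has probability at most $\exp(-\sum_gn_gH(f_g))$. Take $K$ so large that $\xi=\theta/\ln K<1$. Since $\Phi\ge0$ and $\mathcal E\le\theta n$, we have

$$\mathcal E-(1-\xi)\sum_gn_gH(f_g)\le\Phi+\xi\theta n.$$

Therefore

$$\ln Y\le\Phi+O(n/\ln K)+K\sum_g\ln(n_g+1).$$

Choose $K$ large, and then let the groups grow. □

The basic gadget is a directed cycle of four equal groups, of strength $A$. With indices modulo 4, its functional is

$$F_A(f_0,\dots,f_3)=A\sum_a\omega(f_a,f_{a+1})-\sum_aH(f_a).$$

**Example 10.** Take $f_a(x)=1+2z\cos2\pi(x-a/4)$, with $z$ small. Then $\omega(f_a,f_{a+1})=z^2/\pi$ and $H(f_a)=z^2+O(z^3)$, so

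$$F_A=4z^2(A/\pi-1)+O(z^3).$$

For $A>\pi$, this beats the uniform densities, whose value is 0. The four groups then gather at different places on the circle. Rotating them all together costs nothing, so the gadget stores an angle. ■

Two gadgets will interact through the function

$$\Psi(f,f')=\ln\int\exp\big(A\,s*(f-f')\big).$$

**Proposition 11.** *(i) $F_A$ attains its maximum $F_A^*$, and $|\hat f_0(1)|$ attains a largest value $r$ among the maximizers. For each $\delta>0$ there is a $\gamma>0$ such that every $f$ with $F_A(f)\ge F_A^*-\gamma$ satisfies $\|s*(f_0-f_0^*)\|_\infty\le\delta$ for some maximizer $f^*$.*

*(ii) For $A>\pi$ close to $\pi$, we have $r>0$. As $A\downarrow\pi$, uniformly over maximizers $f$ and $f'$,*

$$\Psi(f_0,f_0')=\tfrac14\,|\hat f_0(1)-\hat f_0'(1)|^2+o(r^2).$$

*Proof.* Since $\omega$ is bounded, near-maximizers have bounded $H$. They are thus uniformly integrable and lie in a weakly compact subset of $L^1$. Along a weakly convergent sequence, $s*f$ converges uniformly, $\omega$ and the Fourier coefficients converge, and $H$ is lower semicontinuous. This proves (i).

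By the Gibbs principle, every maximizer satisfies

$$f_a\propto e^{\varphi_a},\qquad\varphi_a=A\,s*(f_{a-1}-f_{a+1}). \tag{8}$$

We first show that the only maximizer for $A=\pi$ is uniform. The Lebedev–Milin inequality (Duren 1983, Chapter 5) states that

$$\ln\int e^\varphi\le\sum_{k\ge1}k\,|\hat\varphi(k)|^2$$

for every real trigonometric polynomial $\varphi$ of mean zero. Put $\|f\|_*^2=\sum_{k\ge1}|\hat f(k)|^2/k$. Applying the Gibbs principle to truncations of the series with $\hat\varphi(k)=\hat f(k)/|k|$ for $k\neq0$ gives $H(f)\ge\|f\|_*^2$. Extending $\omega$ bilinearly and using the coefficients of $s$,

$$\pi\sum_a\omega(f_a,f_{a+1})=\pi\,\omega(f_0-f_2,f_1-f_3)\le\tfrac12\|f_0-f_2\|_*^2+\tfrac12\|f_1-f_3\|_*^2.$$

The parallelogram law now yields

$$F_\pi\le-\tfrac12\|f_0+f_2\|_*^2-\tfrac12\|f_1+f_3\|_*^2.$$

Hence a maximizer has $f_0+f_2=2$. By (8), $f_0$ is continuous and $f_0f_2$ is constant. Together these force $f_0$ to be constant. The same holds for the other densities.

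Now let $A\downarrow\pi$. By compactness, $\|\varphi_a\|_\infty\to0$ uniformly over the maximizers. For a maximizer, let $D=\max_a\|f_a-1\|_2$, which is positive by Example 10. We have $\|\varphi_a\|_\infty=O(D)$, and (8) gives

$$f_a-1=\varphi_a+O(\|\varphi_a\|_\infty^2)=\varphi_a+o(D).$$

In particular, $D\to0$. Let $D'$ be the largest $L^2$ norm of the part of an $f_a$ with frequencies $|k|\ge2$. On these frequencies $|\hat s(k)|\le1/(4\pi)$, so

$$D'\le\frac A{2\pi}D'+o(D).$$

Thus $D'=o(D)$. By the cyclic symmetry of $F_A$, all $|\hat f_a(1)|\le r$, so $D^2\le2r^2+D'^2$. It follows that $r>0$ and $D=O(r)$. Also $r\to0$. Finally,

$$\Psi(f_0,f_0')=\tfrac12\|A\,s*(f_0-f_0')\|_2^2+O(r^3)=\Big(\frac A{2\pi}\Big)^2|\hat f_0(1)-\hat f_0'(1)|^2+o(r^2).\qquad\square$$

We reduce from the following problem. For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic (Petrank 1994; Feige et al. 2002).

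Given such a graph with $m$ edges, extend each edge to a triangle by adding a new vertex. The resulting graph $G'$ has $n'=7m/5$ vertices and maximum degree 10.

**Proposition 12.** *There is a constant $c_0>0$ such that the maximum of $\sum_{ij\in E(G')}|z_i-z_j|^2$, over complex numbers $|z_i|\le1$, is $9m$ in the first case and at most $(9-c_0)m$ in the second. In the first case it is attained with all $|z_i|=1$.*

*Proof.* A triangle scores $3\sum|z_i|^2-|\sum z_i|^2\le9$, with equality exactly for unit vectors at mutual angles $2\pi/3$. A proper 3-coloring extends to $G'$ and achieves equality in every triangle.

By compactness, there is a $c_1>0$ such that a triangle scoring more than $9-c_1$ has nonzero vectors, with angles within $\varepsilon_0/2$ of $2\pi/3$. Cut the disc into three equal sectors, rotate them at random, and color each vertex by its sector. The original edge of such a triangle is monochromatic with probability at most $\varepsilon_0/2$. In the second case, at least a fraction $\varepsilon_0/2$ of the triangles must therefore score at most $9-c_1$. □

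**Theorem 13.** *For every $\theta>\pi$ there are $\eta,c>0$ such that the following hold for every fixed rational $w\in(1,e^\eta]$.*

*(i) It is NP-hard to approximate $Z(M)$ within a factor $e^{cn}$ for balanced models of strength at most $\theta$ in which all weights equal $w$.*

*(ii) It is NP-hard, under Turing reductions, to approximate $P_M(a\succ b)$ to within $\pm c/(2\theta)$ for balanced models of strength at most $\theta$ whose weights are at most $w$.*

*In both cases, the degree can be restricted to at most $2\theta/\ln w$.*

*Proof.* We choose the constants in the following order.

1. Fix $A\in(\pi,\theta)$ so close to $\pi$ that $r>0$ and the error in Proposition 11(ii) is at most $c_0r^2/96$.
2. Fix $\delta>0$ with $28A\delta\le c_0r^2/8$, and take $\gamma$ from Proposition 11(i).
3. Fix $\nu\in(0,1]$ with $20\nu A\le\gamma$ and $A(1+10\nu)\le\theta$.

Put $\lambda=\ln w$ and $N=\lfloor A/\lambda\rfloor$. For each vertex $i$ of $G'$, create four groups of size $N$, with arcs $V_{i,a}\to V_{i,a+1}$. For each of the $6m$ ordered pairs $(i,j)$ of adjacent vertices, create a group $U_{ij}$ of size $\lfloor\nu N\rfloor$, with arcs $V_{i,0}\to U_{ij}\to V_{j,0}$. All statements have weight $w$. This model is balanced, has strength at most $A(1+10\nu)\le\theta$, and has $n\le12Nm$ elements.

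Apply Proposition 9, and optimize the densities of the groups $U_{ij}$ by the Gibbs principle. As $\lambda\to0$, uniformly in $G'$,

$$\frac{\ln Y}N=\sup\Big[\sum_iF_A(f_{i,0},\dots,f_{i,3})+\nu\sum_{(i,j)}\Psi(f_{i,0},f_{j,0})\Big]+o(m). \tag{9}$$

In the 3-colorable case, use rotations of a maximizer with $|\hat f_0(1)|=r$. By Propositions 11 and 12, the supremum is at least

$$n'F_A^*+\nu r^2m\,(9/2-c_0/16).$$

In the other case, start from any densities and replace the gadgets by maximizers, one at a time. A gadget occurs in at most 20 terms $\Psi$. Each of these changes by at most $A\|s*(f_0-f_0^*)\|_\infty\le A$.

If the gadget was more than $\gamma$ below its maximum, the objective does not decrease, because $20\nu A\le\gamma$. Otherwise we can choose the maximizer so that the objective decreases by at most $20\nu A\delta$. The total decrease is at most $28\nu A\delta m$. By Propositions 11 and 12, the supremum is at most

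$$n'F_A^*+\nu r^2m\,(9/2-c_0/2+c_0/16+c_0/8).$$

The two bounds differ by $c_0\nu r^2m/4$. For sufficiently small $\lambda$, the error in (9) leaves a gap of at least $c_0\nu r^2Nm/8$ in $\ln Y$. Take $c=c_0\nu r^2/300$, so that this gap exceeds $3cn$. Proposition 2 then gives (i). The reduction needs only fixed rational approximations of the constants.

For (ii), let $M_t$ have the same statements, with weight $e^t$, for $0\le t\le\lambda$. Each $M_t$ is balanced and has strength at most $\theta$, and $Z(M_0)=n!$. The derivative

$$\frac d{dt}\ln Z(M_t)=\sum_{\langle a\succ b,w\rangle\in M}P_{M_t}(a\succ b)$$

is nondecreasing and lies in $[0,|M|]$, where $\lambda|M|\le\theta n$. Take a Riemann sum of mesh at most $\lambda c/(2\theta)$, at points with $e^t$ rational. Using the approximate probabilities, it gives $\ln Z(M)$ to within $cn$. □

**Example 14.** Return to the league of Example 1, with $w=1+t/d$ for a fixed rational $t>0$ and a sufficiently large fixed $d$. If $t<\pi$, Theorem 8 gives a deterministic polynomial-time approximation scheme for the probability that one player is better than another, whatever the schedule. If $t>\pi$, apply Theorem 13 with $\theta\in(\pi,t)$. Even approximating $Z(M)$ within an exponential factor is then NP-hard. ■

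## Related Work

The language is that of Lukasiewicz, Martinez, and Simari (2014), restricted to atomic statements as in Lukasiewicz et al. (2016). With hard constraints only, $Z(M)$ counts linear extensions. That problem is #P-complete (Brightwell and Winkler 1991) but has a randomized approximation scheme (Dyer, Frieze, and Kannan 1991). Exact counting takes time $\tilde O(n^{t+3})$ when the cover graph has treewidth $t$ (Kangas, Koivisto, and Salonen 2020), and is W[1]-hard for this parameter (Eiben et al. 2019). These results do not yield an efficient algorithm for soft statements on wide graphs.

Cantwell and Moore (2022) represent weighted orderings by continuous spins in $[0,1]$, as we do, and develop belief propagation for them. Their method has no worst-case guarantee on graphs with cycles. In this representation, moving $x_b$ multiplies the conditional density of $x_a$ by $e^{\pm J_{ab}}$ on an interval. This changes it by at most $\tanh(|J_{ab}|/4)$ in total variation, so the condition of Dobrushin (1968) holds for strength below 2. Theorem 8 goes further because it uses the Fourier coefficients of the comparison as well as the size of the weights. We know of no earlier sharp threshold for weighted orderings.

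Sharp computational thresholds are known for two-state spin systems (Weitz 2006; Sly 2010; Sly and Sun 2014). The closest work to our algorithmic argument is that of Patel, Regts, and Stam (2024), who obtain an asymptotically optimal zero-free disc for the zero-field Ising model. Their connected subgraphs are Eulerian, so each is covered by one closed trail. Our flows have unbounded values and can have vertices of odd degree. Proposition 5 supplies the count that this requires.

Several of our tools are borrowed:

- Proposition 4(ii) is power counting in the style of Hepp (1966).
- Driving an exploration by stacks of arrows follows Diaconis and Fulton (1991) and Wilson (1996).
- The induction (6) is the polymer argument of Gruber and Kunz (1971).
- Proposition 7 combines the methods of Barvinok (2016) and Patel and Regts (2017) with the grouping by trees of Penrose (1967). Blanca, Cannon, and Perkins (2022) also sample connected subgraphs instead of enumerating them.
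- Storing information in the phase of a gadget is the idea of Sly (2010), and dense gadgets were used in this way by Galanis, Kalavasis, and Kandiros (2024). Encoding 3-colorings by triangles of planar vectors is standard.

## Summary and Outlook

For balanced models with sufficiently weak statements, the strength $\pi$ separates tractable from NP-hard approximate inference. Below it, no restriction on cut size or degree is needed. Above it, hardness holds for bounded degree and a single common weight.

The algorithm is a complexity result: the proof gives a very small $\eta$ and a large exponent as $\theta$ approaches $\pi$, and we have not evaluated it experimentally. We do not settle strength exactly $\pi$, or the threshold when single statements may be strong. The main open question concerns balance. Theorem 13 shows that the threshold for general models is at most $\pi$, but our algorithm does not cover them, because their flows have sources and sinks. It would be interesting to know whether $\pi$ is the threshold there too.
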